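# THE NONCONVEX MINIMIZATION PRINCIPLE FOR REGULAR CONES BY REPEATED NEAR MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**0.** Németh [6] extended the variational principle of Bishop, Phelps and Ekeland [2], [4] to operators with values in a Banach space ordered by a closed regular cone. The operator is assumed lower monotone semicontinuous and bounded below on one sublevel set. His theorem has two halves: there is a nearly minimal point, and close to it lies an exact minimal point of a perturbed operator. He takes the first half from [7]. For the second he uses a maximal chain, the convergence of monotone nets, and a monotone norm supplied by the normality of regular cones. The shortest later route that I know replaces the chain by the ordering principle of Dancs, Hegedüs and Medvegyev [3], in the form proved directly by Hamel and Zălinescu [5]. That route still needs a separate existence argument for each half.

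This note shows that one existence argument is enough. The first half takes a few lines to prove, and applying it with the tolerances $\varepsilon,\varepsilon/2,\varepsilon/3,\dots$ gives the second after one passage to the limit. No outside result is used. Two slips in the wording of [6] are corrected in Section 1 to agree with the proof given there; Section 4 shows that both corrections are necessary.

**1. Terminology and results.** Throughout, $Y$ is a real normed space, $K\subset Y$ is a closed convex pointed cone, and $a\le b$ means $b-a\in K$. The cone is *regular* if all monotone order bounded sequences are Cauchy. We do not assume that $Y$ is complete or that its norm is monotone.

An operator $F$ from a metric space $V$ to $Y$ is *lower monotone semicontinuous* if, whenever $x_n\to x$ and $F(x_{n+1})\le F(x_n)$ for all $n$, we have $F(x)\le F(x_n)$ for all $n$. In a regular Banach space this conclusion is equivalent to saying that $\lim F(x_n)$ exists and $F(x)\le\lim F(x_n)$.

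PROPOSITION 1. *Let $K$ be regular, let $(V,d)$ be a complete metric space, and let $F:V\to Y$ be lower monotone semicontinuous. Suppose that $z\in V$ and that $F(V)\cap(F(z)-K)$ is bounded below. Given $\varepsilon>0$ and $k\in K\setminus\{0\}$, there is $u\in V$ with*

(i) $F(u)\le F(z)$,

(ii) $(F(u)-\varepsilon k-K)\cap F(V)=\emptyset$.

*To each $u\in V$ with property* (ii) *there corresponds $v\in V$ with*

(iii) $d(u,v)<1$,

(iv) $F(v)\le F(u)-\varepsilon d(u,v)k$,

(v) $F(v)-F(w)-\varepsilon d(v,w)k\notin K$ *for all $w\in V\setminus\{v\}$.*

PROPOSITION 2. *Let $K$ be regular, let $V$ be a closed subset of a Banach space $X$, and let $F:V\to Y$ be lower monotone semicontinuous. Let $\delta>0$, and let $P:X\to K$ be continuous with*
$$P(0)=0,\qquad P(x+y)\le P(x)+P(y),\qquad \|P(x)\|\ge\delta\|x\|\qquad(x,y\in X).$$
*Suppose that $z\in V$ and that $F(V)\cap(F(z)-K)$ is bounded below. Put $H=\{h\in K:\|h\|=1\}$. Given $\varepsilon>0$, there is $u\in V$ with*

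(i) $F(u)\le F(z)$,

(ii) $(F(u)-\varepsilon H-K)\cap F(V)=\emptyset$.

*To each $u\in V$ with properties* (i) *and* (ii) *there corresponds $v\in V$ with*

(iii) $\|u-v\|<\delta^{-1}$,

(iv) $F(v)\le F(u)-\varepsilon P(u-v)$,

(v) $F(v)-F(w)-\varepsilon P(v-w)\notin K$ *for all $w\in V\setminus\{v\}$.*

The continuous sublinear, positive $\delta$-norm definite operators of [6] satisfy these conditions on $P$.

The two corrections are the following. The definition of semicontinuity in [6] reads $\lim F(x_n)\le F(x)$, whereas the proof there uses the opposite inequality, as we do. Also, the second half of Proposition 2 in [6] mentions only (ii), whereas its proof uses (i) to bound the chain from below.

**2. The proof of Proposition 2.** Let $L=\{x\in V:F(x)\le F(z)\}$, and let $b$ be a lower bound of $F(L)$. Call a point $a$ of a set $A\subset V$ *$t$-minimal in $A$* if there are no $w\in A$ and $h\in H$ with $F(w)+th\le F(a)$.

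(i) *and* (ii). We claim that
$$\text{for every } t>0,\text{ every nonempty } A\subset L \text{ has a } t\text{-minimal point.}\tag{1}$$
Otherwise we could choose successively $a_n\in A$ and $h_n\in H$ with $F(a_{n+1})+th_n\le F(a_n)$ for all $n\ge0$. The sums $s_n=t(h_0+\dots+h_{n-1})$ increase, and
$$0\le s_n\le F(a_0)-F(a_n)\le F(a_0)-b .$$
Yet $\|s_{n+1}-s_n\|=t$, which contradicts regularity. This proves (1).

An $\varepsilon$-minimal point $u$ of $L$ satisfies (i). It also satisfies (ii), because any $w\in V$ with $F(w)+\varepsilon h\le F(u)$, $h\in H$, would lie in $L$.

(iii), (iv) *and* (v). For $x\in V$ put
$$S(x)=\{w\in V: F(w)+\varepsilon P(x-w)\le F(x)\}.$$
Then $x\in S(x)$, and
$$w\in S(x)\quad\text{implies}\quad F(w)\le F(x)\ \text{ and }\ S(w)\subset S(x),\tag{2}$$
since $P$ takes values in $K$ and $P(x-y)\le P(x-w)+P(w-y)$.

Let $u$ be any point satisfying (i) and (ii). Put $x_1=u$, and for $n\ge2$ use (1) to choose an $(\varepsilon/n)$-minimal point $x_n$ of $S(x_{n-1})\subset L$. The sets $S(x_n)$ decrease by (2). Thus every $x_n$ is $(\varepsilon/n)$-minimal in $S(x_n)$; for $n=1$ this follows from (ii). Consequently
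$$\delta\|x_n-w\|\le\|P(x_n-w)\|<1/n\qquad\text{for all } w\in S(x_n).\tag{3}$$
Indeed, if $P(x_n-w)=\lambda h$ with $h\in H$ and $\lambda\ge1/n$, then $F(w)+(\varepsilon/n)h\le F(x_n)$, which is excluded.

For $m\ge n$ we have $x_m\in S(x_n)$. So $(x_n)$ is Cauchy by (3), and has a limit $v\in V$. The values $F(x_n)$ decrease, so semicontinuity gives
$$F(v)+\varepsilon P(x_n-x_m)\le F(x_m)+\varepsilon P(x_n-x_m)\le F(x_n)\qquad(m\ge n).$$
Let $m\to\infty$. As $P$ is continuous and $K$ is closed, $v\in S(x_n)$ for every $n$.

The case $n=1$ is (iv), and by (3) it gives (iii). If $w\in S(v)$, then $w$ belongs to every $S(x_n)$ by (2), so $w=\lim x_n=v$ by (3). This is (v). Q.E.D.

**3. The proof of Proposition 1.** In Section 2 take $H=\{k\}$ and replace $P(x-w)$ by $d(x,w)k$. The proof of (1) now ends with $\|s_{n+1}-s_n\|=t\|k\|>0$, and (i) and (ii) follow as before.

Let $u$ satisfy (ii) alone. Then (1) also holds with $L$ replaced by $\{x\in V:F(x)\le F(u)\}$. For if it failed, the sequence $(a_n)$ would satisfy
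$$F(a_n)+ntk\le F(a_0)\le F(u),$$
contradicting (ii) once $nt\ge\varepsilon$.

Property (2) follows from the triangle inequality, so we can choose $x_1=u,x_2,\dots$ as before. In place of (3) we have
$$d(x_n,w)<1/n\qquad\text{for all } w\in S(x_n),\tag{4}$$
since $d(x_n,w)\ge1/n$ would give $F(w)+(\varepsilon/n)k\le F(x_n)$. Hence $(x_n)$ converges to some $v\in V$. Semicontinuity gives $F(v)+\varepsilon d(x_n,x_m)k\le F(x_n)$ for $m\ge n$, and so $v\in S(x_n)$ for every $n$. The case $n=1$ gives (iv) and (iii). By (2) and (4), any $w\in S(v)$ equals $\lim x_n=v$, which is (v). Q.E.D.

**4. Comments and examples.** For $Y=\mathbb R$ and $k=1$, Proposition 1 is Ekeland's principle for real valued functions. The ingredients of the proof have familiar sources. The sets $S(x)$ go back to Bishop and Phelps and to Ekeland, and the scheme of shrinking them to a point is that of the scalar proof in [4]. Assertion (1) is due to Németh [7] and has been proved here in full. A similar contradiction from infinitely many steps of a fixed size occurs in the first proof of [5, Theorem 3.7]. The reasoning for (3) with $n=1$ is Németh's proof of (iii). Our form of semicontinuity is the one in [1], where it is traced to [8]. The paper [8] extends the principle to cone valued metrics. I claim no novelty for the slightly weaker hypotheses above, and I have not compared the proof in [8] in detail.

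The simplification lies in using (1) and (3) at every scale. A proof of Proposition 2 through the ordering principle of [3] or [5] also needs (1) for assertion (ii), the estimate (3) for assertion (iii), the transitivity (2), and the passage to the limit. It then needs two more arguments.

- Regularity must be used a second time, to show that every sequence with $x_{n+1}\in S(x_n)$ starting at $u$ is Cauchy, or at least has steps tending to zero.
- The ordering principle itself must be proved. The direct proof of [5, Theorem 3.7] selects $x_{n+1}\in S(x_n)$ with
$$d(x_n,x_{n+1})\ge\min\Big\{1,\ \sup_{w\in S(x_n)}d(x_n,w)-\frac1n\Big\}$$
and deduces that the diameters of the sets $S(x_n)$ tend to zero.

Section 2 needs neither argument. Compared with [6], it also dispenses with Zorn's lemma (dependent choices suffice), nets, the normality theorem and the renorming of $Y$.

Other proofs of vector principles, such as the one in [1], use a continuous linear functional that is uniformly positive on the perturbation directions. In Proposition 2 such a functional need not exist. For $X=Y=\ell^2$ with the coordinatewise order and $P(x)=|x|$, the vectors $P(e_n)=e_n$ tend weakly to zero.

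We finish by showing that the two corrections in Section 1 are necessary.

*The direction of the semicontinuity inequality.* Take $V=[0,1]$, $Y=\mathbb R$ and $\varepsilon=k=1$. Let $F(0)=2$ and $F(x)=x$ for $x>0$. Then $\lim F(x_n)\le F(x)$ whenever $x_n\to x$ and $F(x_n)$ decreases. But (v) of Proposition 1 fails at every $v$: take $w=v/2$ if $v>0$, and $w=1$ if $v=0$.

*Condition* (i) *in the second half of Proposition 2.* Take $X=Y=c_0$ with the supremum norm and the coordinatewise order. The cone is regular, because a monotone order bounded sequence converges in each coordinate and has uniformly small tails. Let $P(x)=|x|$, $F(x)=-x$, $\delta=\varepsilon=1$, and
$$z=e_1-e_2,\qquad p_0=0,\qquad p_n=\tfrac12(e_1+\dots+e_n),\qquad V=\{z,p_0,p_1,\dots\}.$$
Distinct points of $V$ are at distance at least $1/2$, so $V$ is closed. Moreover $F(V)\cap(F(z)-K)=\{F(z)\}$. The point $u=0$ satisfies (ii), since no point of $V$ dominates a positive vector of norm one. For this $u$, assertion (iv) says $v\ge|v|$, so $v=p_n$ for some $n$. But
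$$F(p_n)-F(p_{n+1})-P(p_n-p_{n+1})=0\in K,$$
and (v) fails.
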